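\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Repair}{\textsf{Repair}}

\title{Reaching Almost Stable Marriage via Divorces is Easy\\ for Complete Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Knuth's divorce operation, the two agents of a blocking pair marry, and so do the two partners they desert. It is known that a stable matching need not be reachable in this way. We prove that, for $n$ men and $n$ women with complete strict preferences, divorces can always get close. From every matching, $O(n^3)$ divorces, computable in polynomial time, lead to a matching in which each man is in at most one blocking pair and at most $\lfloor n/4\rfloor$ women are in any. The bound $\lfloor n/4\rfloor$ is exact, and the worst-case number of blocking pairs that must remain is $\Theta(n)$. If in addition every rotation has length at most three, for example if the stable matching is unique, then the sequence ends in a stable matching. For incomplete preferences, in contrast, we deduce from a theorem of Chen that it is NP-hard to tell whether stability is reachable or $n^{2-\varepsilon}$ blocking pairs always remain.
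\end{abstract}

\section{Introduction}

An instance of \textsc{Stable Marriage} has $n$ men and $n$ women, each of whom strictly ranks all agents of the other side. A \emph{matching} arranges them in $n$ couples. A man and a woman who prefer each other to their partners form a \emph{blocking pair}, and a matching without blocking pairs is \emph{stable}. A stable matching always exists~\cite{GS}.

The simplest way to deal with a blocking pair, while keeping everybody married, is to let its two agents marry and to let their deserted partners marry as well. This operation is called a \emph{divorce}. In 1976, Knuth~\cite{Knuth} asked whether suitably chosen divorces turn every matching into a stable one, and whether few of them suffice. Gusfield and Irving~\cite{GI} asked more broadly for the structure of the \emph{divorce digraph}, which has the matchings as vertices and the divorces as arcs; see also Manlove~\cite{Manlove}.

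The answers so far have been mostly negative. Tamura~\cite{Tamura} and Tan and Su~\cite{TanSu} found instances with $n=4$ in which some matchings cannot reach stability. Chen~\cite{Chen} proved that deciding reachability is NP-hard for incomplete preferences. These results leave open \emph{how badly} divorces can fail, and \emph{why} they fail. A matching may have $n(n-1)$ blocking pairs, and each divorce may give two agents their worst possible partners. To our knowledge, it was not known whether one can always get down to $o(n^2)$ blocking pairs, even with unlimited time.

\paragraph{Our contributions.}
We show that both of Knuth's questions have a positive answer, up to one blocking pair per man. In Theorems~\ref{thm:main} to~\ref{thm:delay}, preferences are complete and strict.

\begin{theorem}\label{thm:main}
Given any initial matching, one can compute in polynomial time a sequence of $O(n^3)$ divorces after which every man is in at most one blocking pair, and at most $\lfloor n/4\rfloor$ women are in any blocking pair.
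\end{theorem}

In particular, at most $n$ blocking pairs remain. The next result shows that this is optimal up to a constant factor and that $\lfloor n/4\rfloor$ is exact. It also shows that the guarantee for individual agents cannot be given to both sides at once.

\begin{theorem}\label{thm:lower}
\begin{enumerate}[(1)]
\item For every $n$, there are an instance and an initial matching such that every reachable matching has $\lfloor n/4\rfloor$ pairwise disjoint blocking pairs.
\item For every $n$ divisible by $8$, there are an instance and an initial matching such that every reachable matching has an agent who is in at least $n/16$ blocking pairs.
\end{enumerate}
\end{theorem}

The proof of Theorem~\ref{thm:main} identifies the obstacle to stability. A \emph{rotation} is a cyclic exchange of partners that leads from a stable matching to a neighbouring one, and its \emph{length} is the number of couples involved (see Section~\ref{sec:prelim}). The matching we reach arises from a stable matching by carrying out some disjoint rotations, each of length at least four, only part of the way. Every terminal strong component of the divorce digraph therefore contains a matching of this form. Without long rotations, Knuth's questions have a positive answer as they stand.

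\begin{theorem}\label{thm:exact}
If every rotation of the instance has length at most three, then every matching reaches a stable matching by $O(n^3)$ divorces. If the stable matching is unique, then $O(n^2)$ divorces suffice. In both cases the sequence can be computed in polynomial time.
\end{theorem}

Length three cannot be replaced by four, because of the counterexamples with $n=4$.

We can also say exactly how often Knuth's rule has to be relaxed in the worst case. In a \emph{delayed divorce}, a blocking pair marries and the deserted man waits. The deserted woman may marry any man who prefers her to his wife, that wife may do the same, and so on. The last deserted woman marries the waiting man.

\begin{theorem}\label{thm:delay}
Every matching reaches a stable matching by $O(n^3)$ divorces followed by at most $\lfloor n/4\rfloor$ delayed divorces. For every $n$, there is an instance with a matching that needs $\lfloor n/4\rfloor$ delayed divorces, however they are interleaved with ordinary ones.
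\end{theorem}

Finally, completeness is essential. In Chen's model for incomplete preferences, a divorce is allowed only if the two deserted agents are acceptable to each other. A short amplification of Chen's theorem gives the following.

\begin{theorem}\label{thm:incomplete}
Let $\varepsilon>0$. For incomplete strict preferences, it is NP-hard to distinguish inputs in which a stable matching is reachable from inputs in which every reachable matching has at least $n^{2-\varepsilon}$ blocking pairs.
\end{theorem}

\paragraph{Related work.}
The closest positive result is that of Tan and Su~\cite{TanSu}, who showed that divorces always reach stability when $n\le3$. This is a special case of Theorem~\ref{thm:exact}. They and Tamura~\cite{Tamura} also gave procedures that reach stability for every $n$, but these use operations other than divorces. If deserted agents simply stay single, then stability is always reachable, by a theorem of Roth and Vande Vate~\cite{RV}; see also~\cite{AR,AGMRV}.

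The number of blocking pairs is a standard measure of instability~\cite{ABM,BMM,EH}. Glitzner and Manlove~\cite{GM} study the largest number of blocking pairs that contain any one agent. These works do not require the matching to be reachable by divorces.

We borrow several classical tools. Rotations and their pointer graph go back to Irving and Leather~\cite{IL}; see~\cite{GI}. Our first phase imitates deferred acceptance~\cite{GS}. Chains in which the agent just deserted moves next appear in the break-marriage operation of McVitie and Wilson~\cite{MW} and throughout the work on paths to stability. Our lower bounds are built from Tamura's instance. Amplifying a gap by taking copies is a familiar device for almost stable matchings~\cite{ABM,BMM}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} sets up the notation, and Section~\ref{sec:main} proves Theorem~\ref{thm:main}. Section~\ref{sec:further} proves the other four theorems. Section~\ref{sec:open} lists open questions.

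\section{Preliminaries}\label{sec:prelim}

\paragraph{Matchings and divorces.}
We write $\succ_x$ for the preference order of agent $x$, and $M(x)$ for the partner of $x$ in $M$. Preferences are complete except in Section~\ref{sec:incomplete}. Matchings are perfect unless we call them \emph{partial}. If the man $u$ and the woman $w$ block $M$, then the \emph{divorce by $\{u,w\}$} \emph{dissolves} the pairs $\{u,M(u)\}$ and $\{M(w),w\}$. It creates the pair $\{u,w\}$ and the \emph{leftover pair} $\{M(w),M(u)\}$. A matching is \emph{reachable} if it results from the initial matching by a sequence of divorces.

\paragraph{Rotations and basins.}
We always compare the current matching $M$ with a stable matching $T$. We number the agents so that $T=\{\{u_i,w_i\}\mid 1\le i\le n\}$, and we renumber them when $T$ changes.

A man $u_j$ is a \emph{suitor} of $w_i$ if $w_i\succ_{u_j}w_j$. Since $T$ is stable, $w_i$ prefers $u_i$ to all her suitors. If she has suitors, let $u_{p(i)}$ be the one she likes best. The \emph{pointer graph} has the indices $1,\dots,n$ as vertices and has the arcs $(i,p(i))$. Its directed cycles are the \emph{rotations exposed in $T$}, and its weakly connected components are the \emph{basins}. All out-degrees are at most one, so each basin contains at most one rotation.

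For a rotation $\rho$, let $T/\rho$ be obtained from $T$ by matching $w_i$ with $u_{p(i)}$ for all $i\in\rho$. The \emph{rotations of the instance} are those exposed in some stable matching. Our rotations improve the men. By symmetry, Theorem~\ref{thm:exact} also holds under the opposite convention.

\paragraph{Tight and loose pairs.}
An index $i$ is \emph{high} if $M(u_i)\succ_{u_i}w_i$, \emph{level} if $M(u_i)=w_i$, and \emph{low} otherwise. We say that $M$ \emph{dominates} $T$ if no index is low. The pairs $\{u_i,w_i\}$ and $\{u_{p(i)},w_i\}$ are \emph{tight}, and all other man--woman pairs are \emph{loose}. Note that if $i$ is low, then the pair of $u_i$ in $M$ is loose. We let $q=q(M,T)$ be the number of loose pairs in $M$.

\begin{lemma}\label{lem:basic}
Suppose that $M$ dominates $T$.
\begin{enumerate}[(1)]
\item If $i$ is high, then $p(i)$ is defined.
\item A woman whose pair in $M$ is tight is in no blocking pair of $M$.
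\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $M(w_i)=u_j$ with $j\neq i$. The index $j$ is neither level nor low, so $u_j$ is a suitor of $w_i$.

(2) A man who prefers $w_i$ to his partner in $M$ is a suitor of $w_i$. She prefers $u_i$ to all suitors, and $u_{p(i)}$ to all other suitors.
\end{proof}

In particular, $T/\rho$ is stable, because it dominates $T$ and has only tight pairs.

\paragraph{Rings and parked rotations.}
An arc $(i,p(i))$ is \emph{realised} if $\{u_{p(i)},w_i\}\in M$. A \emph{ring} is a directed path $(s_1,\dots,s_m)$ of high indices such that all its arcs are realised and $\{u_{s_1},w_{s_m}\}$ is a loose pair of $M$. Looseness implies $m\ge2$ and $p(s_m)\ne s_1$. The woman $w_{s_m}$ is the \emph{head} of the ring. A rotation is \emph{parked} if it has length at least four, contains a ring, and all its indices outside this ring are level.

A set $X$ of indices is \emph{quiet} if it has no low index and $M$ matches $\{u_i\mid i\in X\}$ with $\{w_i\mid i\in X\}$. Single level indices, rings and parked rotations are quiet.

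\begin{example}\label{ex:tamura}
Up to the names of the agents, Tamura's instance~\cite{Tamura} is the following, with indices modulo $4$:
\[
u_i\colon\ w_{i-1}\succ w_{i+1}\succ w_i\succ w_{i+2},
\qquad\qquad
w_i\colon\ u_{i+2}\succ u_i\succ u_{i+1}\succ u_{i-1}.
\]
The matching $T$ with pairs $\{u_i,w_i\}$ is stable, and $p(i)=i+1$. In
\[
M=\{\{u_2,w_1\},\{u_1,w_2\},\{u_3,w_3\},\{u_4,w_4\}\},
\]
the rotation $(1,2,3,4)$ is parked, with ring $(1,2)$. The only blocking pair is $\{u_3,w_2\}$. After this divorce, the only blocking pair is $\{u_1,w_1\}$. The second divorce yields $M$ with all indices shifted by one. So the ring travels around the rotation forever, and no stable matching is reachable from $M$.
\end{example}

\section{Reaching an almost stable matching}\label{sec:main}

In this section we prove Theorem~\ref{thm:main}. The plan is as follows.
\begin{itemize}
\item[--] We first reach a matching that dominates some stable matching $T$. From then on, $T$ serves as a floor for the men. A man who is pushed below the floor can always recover by a further divorce, and the floor itself only rises.
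\item[--] From a high index we follow the pointers and try to make a whole rotation high. If this succeeds, we raise the floor. If it fails, then either the number of loose pairs drops, or we end up as in Example~\ref{ex:tamura}, with a parked rotation. Eventually all high indices lie on parked rotations, and every blocking pair contains a head.
\item[--] There may still be linearly many heads, each in linearly many blocking pairs. But if a man blocks with two heads, then both rings can be moved into his basin, which has room for only one parked rotation. This is progress, so in the end no man blocks with two heads.
\end{itemize}

\subsection{Guided divorces}

A \emph{guide} $(A,F)$ consists of a set $A$ of man--woman pairs and a partial matching $F\subseteq A$ such that
\begin{enumerate}[(G1)]
\item if $\{u,w\}\in A$ and the man $u$ prefers $w'$ to $w$, then $\{u,w'\}\in A$;
\item if $\{u,w\}\in F$, then the woman $w$ prefers $u$ to every other man $u'$ with $\{u',w\}\in A$.
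\end{enumerate}

\begin{lemma}\label{lem:guide}
Let $(A,F)$ be a guide, and let $x$ be a man matched in $F$ such that all pairs of $M$ not containing $x$ lie in $A$. Suppose that $x$ prefers $F(x)$ to $M(x)$; this holds in particular if $\{x,M(x)\}\notin A$. Then $\{x,F(x)\}$ blocks $M$. The divorce by this pair increases $|M\cap F|$, and afterwards only the leftover pair can lie outside $A$.
\end{lemma}

\begin{proof}
The ``in particular'' follows from (G1). The current pair of the woman $F(x)$ does not contain $x$, so it lies in $A$. By (G2), she prefers $x$ to her partner. Each dissolved pair shares exactly one agent with $\{x,F(x)\}$, so neither belongs to $F$. The new pair $\{x,F(x)\}$ belongs to $F\subseteq A$.
\end{proof}

We call $x$ the \emph{initiator} of this divorce.

\begin{lemma}\label{lem:start}
From any matching, at most $n^2+n$ divorces lead to a matching that dominates a stable matching.
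\end{lemma}

\begin{proof}
We maintain a guide $(A,F)$, in which $A$ consists of all pairs $\{u,w\}$ such that the man $u$ is unmatched in $F$ or $w\succeq_u F(u)$. Initially $F=\emptyset$. Between iterations, we have $M\subseteq A$.

While some woman $w$ is unmatched in $F$, let $u$ be her favourite among the men with $\{u,w\}\in A$. There is such a man because $M\subseteq A$. Add $\{u,w\}$ to $F$ and remove the previous pair of $u$ from $F$, if there is one. This deletes from $A$ only pairs that contain $u$. So $(A,F)$ is still a guide, and at most one pair of $M$ lies outside $A$. As long as there is such a pair, its man is matched in $F$, and we apply Lemma~\ref{lem:guide} to him.

Each iteration gives some man a first or a better partner in $F$, so there are at most $n^2$ iterations. Each change of $F$ lowers $|M\cap F|$ by at most one, and each divorce raises it. Hence there are at most $n^2+n$ divorces. In the end $F$ is perfect. It is stable by (G2) and the definition of $A$, and $M\subseteq A$ means that $M$ dominates $F$.
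\end{proof}

All further guides have the same form. Let $Q$ be a directed cycle or a possibly empty directed path in the pointer graph of $T$. Put
\begin{align*}
A_Q&=\{\{u_j,w\}\mid w\succeq_{u_j}w_j\}\setminus\{\{u_j,w_j\}\mid j\in Q\},\\
F_Q&=\{\{u_i,w_i\}\mid i\notin Q\}\cup\{\{u_{p(i)},w_i\}\mid (i,p(i))\text{ is an arc of }Q\}.
\end{align*}
Thus $M\subseteq A_Q$ means that $M$ dominates $T$ and all indices of $Q$ are high. The men paired with $w_i$ in $A_Q$ are her suitors, together with $u_i$ if $i\notin Q$. It follows that $(A_Q,F_Q)$ is a guide. A \emph{$Q$-divorce} is a divorce obtained from Lemma~\ref{lem:guide} with this guide.

\begin{lemma}\label{lem:Q}
Consider a $Q$-divorce by $\{x,w_i\}$.
\begin{enumerate}[(1)]
\item If $i\in Q$, then the dissolved pair of $w_i$ is loose. If $i\notin Q$, then $x=u_i$ and $i$ is low, so the dissolved pair of $x$ is loose.
\item The divorce does not increase $q$. If it leaves $q$ unchanged, then exactly one dissolved pair is loose, and the leftover pair is loose.
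\item The divorce changes no partner in a quiet set that is disjoint from $Q$. In particular, level indices outside $Q$ stay level.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $i\in Q$, then $x=u_{p(i)}$. The dissolved pair of $w_i$ does not contain $x$, so it lies in $A_Q$ and does not contain $u_i$ either. If $i\notin Q$, then $x=u_i$, and as the initiator he prefers $w_i$ to his partner.

(2) The pair $\{x,w_i\}$ is tight, and by (1) at least one dissolved pair is loose.

(3) Let $X$ be such a set, and let $x=u_j$. Either $i,j\in Q$, or $i=j$ is low. In both cases $i,j\notin X$. As $X$ is quiet, the partners of $u_j$ and $w_i$ also have indices outside $X$.
\end{proof}

The next lemma raises the floor. We refer to its procedure, including the replacement of $T$ by $T/\rho$, as \emph{lifting} $\rho$.

\begin{lemma}\label{lem:lift}
Suppose that $M$ dominates $T$ and that all indices of a rotation $\rho$ are high. Then at most $n$ $\rho$-divorces lead to a matching $M'$ that dominates $T/\rho$ and satisfies $q(M',T/\rho)\le q(M,T)$. Every parked rotation other than $\rho$ stays parked.
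\end{lemma}

\begin{proof}
Let $T'=T/\rho$. We have $F_\rho=T'$ and $M\subseteq A_\rho$. While some man prefers his partner in $T'$ to his current one, perform a $\rho$-divorce initiated by such a man. If a current pair lies outside $A_\rho$, choose its man. By Lemma~\ref{lem:guide} there is never more than one such pair, and the process ends after at most $n$ divorces. The result $M'$ dominates $T'$, and $q(M',T)\le q(M,T)$ by Lemma~\ref{lem:Q}(2).

We claim that a pair of $M'$ that is tight for $T$ is tight for $T'$. A pair $\{u_i,w_i\}\in M'$ has $i\notin\rho$, so it belongs to $T'$. Consider a pair $\{u_{p(i)},w_i\}\in M'\setminus T'$. Since $M'$ dominates $T'$, the man $u_{p(i)}$ is a suitor of $w_i$ with respect to $T'$. Passing from $T$ to $T'$ creates no new suitors, so he is still her best one. This proves the claim, and hence $q(M',T')\le q(M',T)$.

Let $\rho'\ne\rho$ be parked. Its agents keep their current partners by Lemma~\ref{lem:Q}(3), and they have the same partners in $T$ and $T'$. The best suitors of its women belong to $\rho'$, so they remain the best suitors. Thus $\rho'$ is exposed in $T'$ and is still parked.
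\end{proof}

\subsection{Sweeps}

A \emph{sweep} slides a path $Q$ along the walk $v_0,\ v_1=p(v_0),\ v_2=p(v_1),\dots$ It may be started from $v_0$ whenever at most one pair of $M$ lies outside $A_{(v_0)}$. It uses the following subroutine.

\begin{quote}
\Repair. While $M$ has a pair outside $A_Q$, let $u_j$ be its man. If $j$ is the first index of $Q$, then \emph{drop} $j$, that is, delete it from $Q$. Otherwise, perform the $Q$-divorce initiated by $u_j$.
\end{quote}
The sweep sets $Q=(v_0)$ and calls \Repair. Then, as long as $Q$ is not empty, it runs rounds $b=1,2,\dots$ as follows.
\begin{quote}
\textsf{Round} $b$. Let $v_b=p(v_{b-1})$. If $v_b\in Q$, then lift the rotation that contains $v_b$ and stop. Otherwise, append $v_b$ to $Q$ and call \Repair.
\end{quote}
An index may be appended again after it has been dropped. When we speak of dropping $v_i$, we mean the occurrence at position $i$ of the walk.

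\begin{lemma}\label{lem:sweep}
A sweep is well defined and has the following properties.
\begin{enumerate}[(1)]
\item After each call of \Repair, the matching dominates $T$ and all indices of $Q$ are high.
\item A sweep with $R$ rounds uses $O(n+R)$ divorces.
\item The value $q$ never increases, and parked rotations outside the basin of $v_0$ stay parked.
\item If $v_{i+n}$ is appended, then $v_i$ has been dropped before.
\end{enumerate}
\end{lemma}

\begin{proof}
At all times, at most one pair of $M$ lies outside $A_Q$. Indeed, there is none at the end of \Repair, and appending an index removes one pair from $A_Q$. A drop enlarges $A_Q$, and divorces preserve the property by Lemma~\ref{lem:guide}. The only man unmatched in $F_Q$ is the man of the first index of $Q$. So Lemma~\ref{lem:guide} provides every divorce that \Repair{} asks for.

Appending or dropping an index removes at most one pair from $F_Q$, while each divorce increases $|M\cap F_Q|$. Hence $R$ rounds contain at most $n+2R+1$ divorces, apart from a final lift. This shows that \Repair{} terminates and proves (2).

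Statement (1) says that $M\subseteq A_Q$. By Lemma~\ref{lem:basic}(1), it ensures that $p(v_{b-1})$ is defined. If $v_b\in Q$, then the rotation through $v_b$ lies in $Q$, so Lemma~\ref{lem:lift} applies. Statement (3) follows from Lemmas~\ref{lem:Q} and~\ref{lem:lift}, because $Q$ stays in the basin of $v_0$. Statement (4) holds because the indices of $Q$ are distinct.
\end{proof}

The key fact is that a sweep can fail to make progress only by parking a rotation.

\begin{lemma}\label{lem:park}
Suppose that $M$ dominates $T$ and that $v_0$ is a high index that is not on a parked rotation. Run a sweep from $v_0$ for $3n$ rounds, or until it stops. Then at least one of the following holds.
\begin{enumerate}[(a)]
\item A rotation is lifted.
\item The value $q$ decreases.
\item The basin of $v_0$ contains a rotation that is parked now and was not parked before.
\end{enumerate}
\end{lemma}

\begin{proof}
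Assume that neither (a) nor (b) holds. By Lemma~\ref{lem:Q}(2),
\begin{equation}\label{eq:neutral}
\text{every divorce dissolves exactly one loose pair and has a loose leftover pair.}\tag{$*$}
\end{equation}
The initial call of \Repair{} does nothing. If $v_b$ is high when it is appended, then nothing else happens in round $b$. We first describe the other rounds.

\begin{claim}\label{cl:round}
Suppose that $v_b$ is level when it is appended. Then round $b$ satisfies the following.
\begin{enumerate}[(i)]
\item Its first divorce is by $\{u_{v_b},w_{v_{b-1}}\}$, and all its leftover pairs contain $w_{v_b}$.
\item Each later divorce is by a pair $\{u_j,w_j\}$ with $j\notin Q$, and it dissolves $\{u_{p(j)},w_j\}$.
\item If $j$ is dropped, then $j\ne v_b$, and the next step is the divorce by $\{u_j,w_j\}$.
\item If some index is dropped, then at the end of the round the man of the first index of $Q$ forms a loose pair of $M$ with $w_{v_b}$.
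\end{enumerate}
\end{claim}

\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
When \Repair{} is called, the pair outside $A_Q$ is $\{u_{v_b},w_{v_b}\}$, and $v_b$ is not the first index. This determines the first divorce. Each later divorce is initiated by the man of the preceding leftover pair, which gives (i).

That pair is loose. By \eqref{eq:neutral}, the woman $w_j$ whom he marries therefore leaves a tight pair. Lemma~\ref{lem:Q}(1) now shows that $j\notin Q$ and that the initiator is $u_j$. Her tight pair must be $\{u_{p(j)},w_j\}$, which gives (ii).

When $j$ is dropped, $u_j$ is in a leftover pair. This pair is $\{u_j,w_{v_b}\}$ and it is loose, so $j\ne v_b$. The drop adds only $\{u_j,w_j\}$ to $A_Q$, so the pair of $u_j$ is still outside $A_Q$. This gives (iii).

By (ii) and (iii), the divorce after the last drop leaves the man of the new first index in a loose pair with $w_{v_b}$. His index is not dropped, so the round ends there. This gives (iv).
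\end{proof}

By (iii), $Q$ never becomes empty, so all $3n$ rounds take place. By (iii) and Lemma~\ref{lem:Q}(3), a dropped index becomes level and stays level until it is appended again.

\begin{claim}\label{cl:arcs}
At the end of each round $b\le2n$, all arcs of $Q$ are realised.
\end{claim}

\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
Suppose that an arc $(v_i,v_{i+1})$ of $Q$ is not realised at the end of round $b$. We show that it cannot become realised while it stays in $Q$. The first divorce of a later round realises the newly appended arc, which is a different one. All other divorces are by pairs of $T$, and all leftover pairs are loose.

However, $i+n\le3n$, so $v_i$ is eventually dropped by Lemma~\ref{lem:sweep}(4). At that moment the arc is realised, by (ii) and (iii) of Claim~\ref{cl:round}. This is a contradiction.
\end{proof}

The first drop occurs before round $n$. At the end of the round in which it occurs, $Q$ is a ring, by Claim~\ref{cl:round}(iv) and Claim~\ref{cl:arcs}.

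Suppose that $Q$ is a ring before round $b$ and that $v_b$ is level. The first divorce realises the new arc and deserts the man of the first index of $Q$. Either the round ends there, or this index is dropped and the following divorce deserts the man of the next index, and so on. The arcs that remain in $Q$ stay realised, and the last leftover pair is loose. So $Q$ is again a ring after round $b$.

If $Q$ is a ring before a round $b\le2n$, then $v_b$ is indeed level. Otherwise the round would have no divorce, and $w_{v_{b-1}}$ would keep her partner from the old ring. The new arc would then contradict Claim~\ref{cl:arcs}. Hence $Q$ is a ring after round $2n$.

The indices $v_n,v_{n+1},\dots$ lie on a rotation $\rho$, and each index of $\rho$ is appended in one of the rounds $n+1,\dots,2n$. So from the end of round $2n$ on, $Q$ lies in $\rho$, and between rounds all indices of $\rho$ outside $Q$ are level. Thus $v_b$ is level in all remaining rounds as well, and $Q$ is a ring at the end of the sweep.

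Next, we bound the length of $\rho$. After the index $v_{2n+1}$ is appended, $Q$ has at least three indices. The leftover pair of the ensuing divorce consists of $w_{v_{2n+1}}$ and the man of the first index. It is loose, so $p(v_{2n+1})$ is not that first index. Therefore $Q$ is not all of $\rho$, and $\rho$ has length at least four. We conclude that $\rho$ is parked at the end of the sweep.

Finally, suppose that $\rho$ was parked at the start, with ring $S$. Then $v_0\notin\rho$. Let $b\le 2n$ be least with $v_b\in S$. By Lemma~\ref{lem:Q}(3), the ring $S$ is untouched before round $b$. So $v_b$ is high when it is appended, and $u_{v_b}$ is not matched with $w_{v_{b-1}}$. The round has no divorce, which contradicts Claim~\ref{cl:arcs}. Hence (c) holds.
\end{proof}

\subsection{Moving a ring to another basin}

Sweeps never leave their basin. To clear a basin, we start with one divorce that does not follow a pointer. We call the procedure of the next lemma an \emph{evacuation}.

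\begin{lemma}\label{lem:evac}
Suppose that every basin is quiet. Let $B$ be a basin whose high indices form a ring. Suppose that the head of this ring blocks with $u_k$, where $k$ lies in a basin $B'\neq B$. Then there is a sequence of $O(n)$ divorces that increases $q$ by at most one, keeps all parked rotations outside $B\cup B'$ parked, and either
\begin{enumerate}[(a)]
\item ends with a lift, or
\item changes no partner outside $B\cup B'$ and ends with a matching in which every basin is quiet, and $k$ and all indices of $B$ are level.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(s_1,\dots,s_m)$ be the ring. Perform the divorce by $\{u_k,w_{s_m}\}$. It involves only agents of the ring and of $B'$. It dissolves the loose pair of the head, so it increases $q$ by at most one. Now $k$ is high, and only the leftover pair can lie outside $A_{(k)}$.

Run a sweep from $k$. Stop it at the end of the first call of \Repair{} in which $k$ is dropped, unless it ends with a lift before. By Lemma~\ref{lem:sweep}, this takes at most $n$ rounds and $O(n)$ divorces. The sweep does not increase $q$, and it preserves the parked rotations outside $B'$. Assume that there is no lift. As $Q$ stays in $B'$, Lemma~\ref{lem:Q}(3) shows that nothing changes outside $B\cup B'$, and that an index of $B$ stays level once it is level.

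When $k$ is dropped, it is not high, so the pair $\{u_k,w_{s_m}\}$ has been dissolved. Until then $k$ is the first index of $Q$, so $u_k$ initiates no divorce. The pair was therefore dissolved by a $Q$-divorce in which $w_{s_m}$ belongs to the blocking pair. Since $s_m\notin Q$, this is the divorce by $\{u_{s_m},w_{s_m}\}$.

Suppose now that the divorce by $\{u_{s_i},w_{s_i}\}$ takes place, where $i\ge2$. At that time $s_i$ is low, so the pair $\{u_{s_i},w_{s_{i-1}}\}$ has been dissolved earlier. A man whose index is high and outside $Q$ initiates no divorce. So this pair was dissolved by the divorce by $\{u_{s_{i-1}},w_{s_{i-1}}\}$. By downward induction, every $s_i$ becomes level. Hence all of $B$ is level at the end.

After its drop, $k$ is level or becomes level by the next divorce. It stays level for the rest of this call of \Repair. The final matching dominates $T$, and all basins other than $B'$ are quiet. So $B'$ is quiet too.
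\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first apply Lemma~\ref{lem:start}, so that $M$ dominates a stable matching $T$. Then we alternate between two steps. Both end with a matching that dominates the current $T$.
\begin{description}
\item[Step 1.] While some high index is not on a parked rotation, sweep from it as in Lemma~\ref{lem:park}.
\item[Step 2.] If no man is in two blocking pairs, stop. Otherwise, take a man $u_k$ who blocks with the heads of two parked rotations. Apply Lemma~\ref{lem:evac} with this $k$ to those of their two basins that do not contain $k$, one after the other. Skip the second evacuation if the first ends with a lift. Return to Step~1.
\end{description}

\emph{Correctness.} Call a basin \emph{occupied} if it has a high index. Whenever we arrive at Step~2, all high indices lie on parked rotations. So every basin is quiet, and
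\begin{equation}\label{eq:count}
q=\text{number of parked rotations}=\text{number of occupied basins}\le\lfloor n/4\rfloor .
\end{equation}
By Lemma~\ref{lem:basic}(2), every blocking pair contains a head. A man in two blocking pairs thus blocks with two heads, and Lemma~\ref{lem:evac} applies to the first evacuation.

If there is a second evacuation, then its basin is untouched by the first one, and $k$ is now level. Since $u_k$ is a suitor of the second head, he still blocks with her. So Lemma~\ref{lem:evac} applies again.

When the algorithm stops, each man is in at most one blocking pair. The only women in blocking pairs are heads, and by \eqref{eq:count} there are at most $\lfloor n/4\rfloor$ of them.

\emph{Number of divorces.} Each lift improves the partner in $T$ of some man and worsens none. So there are at most $n^2$ lifts.

Consider the period from one arrival at Step~2 to the next. During this period $q$ grows by at most two. Suppose that the period contains no lift. If one basin is evacuated, then the basin of $k$ was occupied already. If two are evacuated, then at most the basin of $k$ becomes newly occupied. In both cases the number of occupied basins falls. The sweeps of Step~1 start in occupied basins and occupy no others, by Lemma~\ref{lem:Q}(3). Hence $q$ falls by at least one over the period, by \eqref{eq:count}. As $0\le q\le n$, Step~2 is executed $O(n^2)$ times.

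It remains to count the sweeps of Step~1, according to the cases of Lemma~\ref{lem:park}. At most $n^2$ sweeps satisfy (a). Only evacuations increase $q$, each by at most one, so $O(n^2)$ sweeps satisfy (b). Every other sweep increases the number of parked rotations. This number never exceeds $n/4$. It falls by at most one in a sweep that satisfies (a) or (b), and by at most two in an evacuation. So there are $O(n^2)$ other sweeps.

Each sweep and each evacuation has $O(n)$ rounds and $O(n)$ divorces, which gives $O(n^3)$ divorces in total. Every individual step can be carried out in polynomial time.
\end{proof}

\section{Limits and consequences}\label{sec:further}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(1) Take $\lfloor n/4\rfloor$ copies of Example~\ref{ex:tamura}, each with the initial matching $M$ given there. Put the remaining agents into one more part and match them arbitrarily. Every agent ranks the agents of its own part above all others. As long as all couples lie within parts, so do all blocking pairs and hence all divorces. Each copy therefore keeps a blocking pair forever.

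(2) Replace each $u_i$ and each $w_i$ of Example~\ref{ex:tamura} by a group $U_i$ or $W_i$ of $N=n/4$ agents. The groups are ranked as before:
\[
U_i\colon\ W_{i-1}\succ W_{i+1}\succ W_i\succ W_{i+2},
\qquad\qquad
W_i\colon\ U_{i+2}\succ U_i\succ U_{i+1}\succ U_{i-1}.
\]
Colour half of each group red and the other half blue. Within a group, men prefer their own colour and women prefer the other colour. Break the remaining ties arbitrarily.

The \emph{parity} of an agent is that of its group index. A pair is \emph{mixed} if its agents have different parities. Men prefer mixed pairs to unmixed ones, and women prefer unmixed pairs to mixed ones.

Divorces preserve the number of mixed couples. To see this, consider a divorce by $\{u,w\}$. The number is unchanged if $u$ and $M(w)$ have the same parity, or if $w$ and $M(u)$ do. In the remaining case, the preference of $u$ shows that $\{u,w\}$ is mixed, while that of $w$ shows that it is not. So this case does not occur.

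Start from any matching with exactly two mixed couples, and let $M$ be reachable. By counting, one mixed couple of $M$ has an odd man and the other has an even man. Suppose that one of them consists of a man of $U_{i-1}$ and a woman $w\in W_i$. Then no man of $U_{i+1}$ is in a mixed couple, and all $N$ of them block with $w$.

Otherwise, for some $i$, the two mixed couples join $U_{i+1}$ with $W_i$ and $U_{i+2}$ with $W_{i+1}$. Let $w^*\in W_i$ be the woman of the first one. The men of $U_i$ have their partners in $(W_i\setminus\{w^*\})\cup W_{i+2}$. So some $u^*\in U_i$ has his partner in $W_{i+2}$. Thus $w^*$ prefers all of $U_i$ to her partner, and $u^*$ prefers all of $W_i$ to his.

Call $x\in U_i$ \emph{harmless} if neither $\{x,w^*\}$ nor $\{u^*,M(x)\}$ blocks $M$. For such a man, $M(x)$ lies in $W_i$, he prefers her to $w^*$, and she prefers him to $u^*$. By symmetry, let $w^*$ be red. Then a harmless red man has a red partner.
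\begin{itemize}
\item[--] If $u^*$ is blue, then this partner would prefer $u^*$. So all harmless men are blue.
\item[--] If $u^*$ is red, then a harmless blue man also has a red partner, since a blue one would prefer $u^*$. So all harmless men have red partners in $W_i$.
\end{itemize}
In both cases at most $N/2$ men of $U_i$ are harmless. The others give at least $N/2$ distinct blocking pairs that contain $u^*$ or $w^*$. One of these two agents is in at least $N/4=n/16$ of them.
\end{proof}

\subsection{Short rotations}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Run the algorithm of Theorem~\ref{thm:main}. No rotation is long enough to be parked. So Step~1 ends without high indices, that is, with $M=T$.

If the stable matching is unique, then there is no rotation at all, since $T/\rho$ would be a second stable matching. Every sweep then satisfies case (b) of Lemma~\ref{lem:park}. So there are at most $n$ sweeps, each with $O(n)$ divorces. Together with Lemma~\ref{lem:start}, this gives $O(n^2)$ divorces.
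\end{proof}

\subsection{Delayed divorces}

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
Run the algorithm of Theorem~\ref{thm:main}, and consider a parked rotation with ring $(s_1,\dots,s_m)$. The index $j=p(s_m)$ is level, and the partner $u_{s_1}$ of the head is a suitor other than her best one. So $\{u_j,w_{s_m}\}$ blocks. Start a delayed divorce with this pair. While $u_{s_1}$ waits, $w_j$ marries $u_{p(j)}$, and so on through the level indices of the rotation. The woman whose pointer is $s_1$ finally marries $u_{s_1}$.

After doing this for each of the at most $\lfloor n/4\rfloor$ parked rotations, we have a matching that dominates $T$ and has only tight pairs. It is stable by Lemma~\ref{lem:basic}(2).

For the lower bound, take the instance from Theorem~\ref{thm:lower}(1). No man prefers a woman of another part to a wife from his own. So delayed divorces also stay within one part. Each of the $\lfloor n/4\rfloor$ copies of Example~\ref{ex:tamura} needs at least one of them.
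\end{proof}

\subsection{Incomplete preferences}\label{sec:incomplete}

In this subsection, each agent ranks only the agents acceptable to it, and acceptability is mutual. Couples and blocking pairs must be acceptable. A divorce is allowed only if its leftover pair is acceptable. We use Chen's result~\cite[Theorem~1]{Chen} that, in this model, it is NP-hard to decide whether a stable matching is reachable from a given matching. The initial matching built in its proof is perfect.

\begin{proof}[Proof of Theorem~\ref{thm:incomplete}]
Take such an input, with $n_0\ge2$ agents on each side and perfect initial matching $M_0$. Let $c=\lceil7/\varepsilon\rceil$ and $N=n_0^c$. Create copies $x^1,\dots,x^N$ of each agent $x$, so that $n=n_0^{c+1}$. For a man $u$ and a woman $w$, the pair $\{u^a,w^b\}$ is acceptable if and only if $\{u,w\}$ is acceptable and $a\le b$. The agent $x^a$ ranks copies of different agents as $x$ does. Among the copies of one agent, it ranks the one with superscript $a$ first and the others arbitrarily. Initially, each of the $N$ copies of the instance is matched according to $M_0$.

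While all couples lie within copies, a divorce by $\{u^a,w^b\}$ with $a<b$ is not allowed. Its leftover pair would join a man of copy $b$ with a woman of copy $a$. So the reachable matchings are exactly those that consist of one reachable matching of the original instance in each copy.

If the original input reaches a stable matching, then we can reach this same matching in every copy. The result is stable, since a blocking pair would give one in the original instance.

Otherwise, every reachable matching has a blocking pair in every copy. Some pair $\{u,w\}$ then blocks in at least $N/n_0^2$ copies. For any $a\le b$ among these copies, $\{u^a,w^b\}$ blocks. The number of blocking pairs is therefore at least
\[
\frac{N^2}{2n_0^4}\ \ge\ n_0^{2c-5}\ \ge\ n_0^{(c+1)(2-\varepsilon)}\ =\ n^{2-\varepsilon}.\qedhere
\]
\end{proof}

\section{Open questions}\label{sec:open}

For complete preferences, the worst-case number of blocking pairs that must remain lies between $\lfloor n/4\rfloor$ and $n$. We have not determined the right constant. We also do not know whether $O(n^2)$ divorces suffice in Theorem~\ref{thm:main}. Our results do not address the complexity of exact reachability for complete preferences, raised by Chen~\cite{Chen}, beyond showing that every no-instance has a rotation of length at least four. Finally, divorces make sense for roommates as well, and we ask whether $O(n)$ blocking pairs are reachable in every solvable roommates instance with complete preferences.

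\end{document}
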